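# Completeness of Inertia Transfers for Loops Closed by Generic Mobile Chains of Six or More Revolute Joints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wensing, Niemeyer, and Slotine proved that every unobservable change in the inertial parameters of an open-chain robot is a sum of inertia transfers across its joints. This paper extends that decomposition to a class of spatial mechanisms with any number of closed loops. Take any mechanism with analytic kinematics, and connect two of its bodies by a chain of $m$ revolute joints with generic axes. Assume that $m\ge7$, or that $m=6$ and the two bodies move relative to each other. We prove that the new parameter nullspace is the direct sum of the old one and $m$ explicit transfer subspaces, with or without gravity. Neither threshold on $m$ can be lowered, and genericity cannot be dropped. Exact counts follow: under gravity, a generic loop of $n\ge7$ revolute joints has $7n-18$ base parameters, and a platform on $k$ generic 6R legs has $28k+10$.

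## 1 Introduction

The dynamics of a rigid-body mechanism depend linearly on the masses, first moments, and rotational inertias of its links (Atkeson et al., 1986). Some changes to these parameters have no effect on any motion, so no experiment can detect them. These changes form the parameter nullspace, and its codimension is the number of base parameters.

For open chains, Wensing, Niemeyer, and Slotine (2024) showed that the nullspace is a direct sum with one term per joint. Each term consists of undetectable transfers of inertia between the two bodies at that joint. Their induction varies the last joint while the others stay fixed. A closed loop removes this freedom, and its closure equations might create further relations among the energies of distant bodies.

This paper proves that no further relations arise when loops are closed by generic mobile chains of at least six revolute joints. The loop may have just one degree of freedom.

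### 1.1 Related previous work

**Motivation:** A dataset can be certified as maximally exciting once its regressor reaches the true number of base parameters. Known transfers bound that number from above. A completeness theorem shows that the bound is attained, so that any further loss of rank must come from the experiment.

**Approaches:** Regrouping rules for open chains were given by Gautier and Khalil (1990). Floating bases were treated with proofs by Niemeyer and Slotine (1991) and Ayusawa et al. (2014). Wensing et al. (2024) cover trees and the simple loops formed by geared rotors.

For closed loops, symbolic rules appear in Khalil and Bennis (1995), with special analyses of parallelograms (Fisette et al., 1996) and Gough–Stewart platforms (Khalil and Guegan, 2004). Ros et al. (2012) apply inertia transfers to closed chains. One given mechanism can be analyzed by sampling (Gautier, 1991) or with Gröbner bases (Kawasaki and Shimizu, 1998).

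The closest recent work is by Sun, Ding, and Zhu (2025). They generate null vectors from shared points, fixed points, and planar rotations, and validate the method on four robots, two of them parallel. The transfers used below are of these known kinds. What we add is a proof that they exhaust the nullspace for an infinite family of loop topologies. We know of no earlier proof of this kind for generic spatial loops.

Our proof uses *bonds*, the points at infinity of a complex configuration curve, introduced by Hegedüs, Schicho, and Schröcker (2012). Finding bonds by cutting a loop at two opposite joints follows Hegedüs, Li, Schicho, and Schröcker (2013). Moore, Schicho, and Gosselin (2007) used related complex methods to classify dynamically balanced four-bars.

### 1.2 Contribution

Theorem 1 determines how the nullspace changes when a loop is closed by a generic mobile chain of at least six revolute joints. The mechanism receiving the chain is arbitrary: it may have special geometry, other joint types, and loops of its own. Theorem 2 iterates this step. With no closing steps, it reduces to the decomposition of Wensing et al. (2024).

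### 1.3 Organization

Section 2 fixes notation. Section 3 treats one open joint, and Section 4 closes one loop. Section 5 treats many loops and gives examples. The main proofs are in Appendices A–D.

## 2 Main Concepts

**Mechanisms and the nullspace:** A *mechanism* consists of a connected real-analytic configuration manifold $Q$, a reference configuration in $Q$, and $N$ bodies whose poses are analytic on $Q$. The ground is an additional body with no parameters. Gravity $\mathbf g$ is uniform and may be zero. With $T$ and $V$ the kinetic and potential energies, the nullspace is
$$\mathcal N=\{\delta\pi\in\mathbb R^{10N}\mid \delta T\equiv0,\ \delta V\text{ is constant}\}.$$
These are exactly the variations that leave the generalized force unchanged along every motion. By analyticity, $\mathcal N$ does not change if $Q$ is shrunk to a neighborhood of any point. A body *turns* if its angular velocity is not identically zero, and is *at rest* if its pose is constant.

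**Parameters as products:** The pseudo-inertia of a body is a symmetric tensor in homogeneous coordinates (Wensing et al., 2018). Attach to the body four points or direction vectors $y_1,\dots,y_4$ that form a basis in those coordinates. The ten symmetric products $y_ay_b$ are then a basis of its parameter space. This is the viewpoint of natural coordinates (García de Jalón and Bayo, 1994) and of Sun et al. (2025).

Put $w(y)=1$ for a point and $w(y)=0$ for a direction. The variation $yy'$ has
$$2\,\delta T=\dot y\cdot\dot y',\qquad 2\,\delta V=-\mathbf g\cdot\big(w(y)y'+w(y')y\big).\tag{1}$$
We call $\dot y\cdot\dot y'$ the *energy* of $yy'$. We complexify freely, extending the dot product bilinearly.

An axis $\ell_j$ is given by a point $o_j$ and a unit direction $e_j$. Define
$$R_j=\{o_jo_j,\ o_je_j,\ e_je_j\},\qquad M_j=\{o_jo_{j+1},\ o_je_{j+1},\ e_jo_{j+1},\ e_je_{j+1}\}.$$
Combinations of $R_j$ are called *rods* on $\ell_j$. If a body carries skew axes $\ell_j$ and $\ell_{j+1}$, then $R_j\cup M_j\cup R_{j+1}$ is a basis of its parameters.

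**Transfers and genericity:** A *transfer* across a joint adds a variation to one of its bodies and subtracts from the other the variation that coincides with it in the reference configuration. Nothing is subtracted from the ground. *Generic* means outside a proper algebraic subset, which may depend on the mechanism being extended.

## 3 One Body on an Open Joint

Attach a new body to a body $A$ by a revolute joint with axis $(o,e)$ and angle $\theta$. Let $(n_1,n_2,e)$ be a right-handed orthonormal frame fixed in $A$. For $\sigma=\pm1$, put
$$n_\sigma=n_1-i\sigma n_2,\qquad z_\sigma=\exp(i\sigma\theta),\qquad x_\sigma=z_\sigma n_\sigma .$$
The vectors $x_\pm$ are fixed in the new body, and $o,e,x_+,x_-$ form a basis.

Let $\omega$ be the angular velocity of $A$, and let $u=\dot o$. Subscripts $e$ and $\sigma$ denote dot products with $e$ and $n_\sigma$. With $\nu=\dot\theta+\omega_e$, we have $\dot x_\sigma=i\sigma z_\sigma(\nu n_\sigma-\omega_\sigma e)$. The seven basis parameters other than the rods therefore have energies
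$$
\begin{aligned}
\dot x_+\cdot\dot x_-&=2\nu^2+\omega_+\omega_-, &\qquad \dot o\cdot\dot x_\sigma&=i\sigma z_\sigma(\nu u_\sigma-\omega_\sigma u_e),\\
\dot e\cdot\dot x_\sigma&=-z_\sigma\nu\,\omega_\sigma, & \dot x_\sigma\cdot\dot x_\sigma&=-z_\sigma^2\,\omega_\sigma^2 .
\end{aligned}\tag{2}
$$

Define $\mathcal E(A)$ to be the real variations in the span listed below.

| Motion of $A$ | Spanning set | $\dim\mathcal E(A)$ |
|---|---|---|
| $A$ turns | rods | 3 |
| $A$ does not turn, but it translates or $\mathbf g\ne0$ | rods, $ex_\sigma$, $x_\sigma x_\sigma$ | 7 |
| $A$ is at rest and $\mathbf g=0$ | rods, $ex_\sigma$, $x_\sigma x_\sigma$, $ox_\sigma$ | 9 |

In the usual joint coordinates, the last two rows read $\delta I_{zz}=\delta h_x=\delta h_y=0$ and $\delta I_{zz}=0$. By (1) and (2), transferring an element of $\mathcal E(A)$ is unobservable for every axis.

The next lemma is the open-chain step of Wensing et al. (2024), in the form needed here.

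**Lemma 1.** *Attach a new body to a body $A$ of any mechanism by any joint with its own independent coordinates. The new nullspace is $\mathcal N\oplus\mathcal T$, where $\mathcal T$ is the space of unobservable transfers across that joint. For a revolute joint with generic axis, $\mathcal T$ consists of the transfers of $\mathcal E(A)$.*

*Proof.* Let $\delta\pi$ be unobservable. Lock the joint at its reference position and merge the variation of the new body into $A$. The result $\delta\pi_0$ lies in $\mathcal N$, so $\delta\pi-\delta\pi_0$ is an unobservable transfer. The sum is direct because a transfer is determined by its value on the new body.

For a revolute joint, a transfer is unobservable exactly when the energy and potential of the transferred parameter do not depend on $(\theta,\dot\theta)$. The $\dot\theta^2$ term in (2) excludes $x_+x_-$. If $A$ turns, a generic axis has $\omega_\sigma u_e\ne0$ in some state. Comparing coefficients of $z_\sigma$, $z_\sigma\nu$, and $z_\sigma^2$ then leaves only the rods. In the second row of the table, a generic axis has $u_\sigma\not\equiv0$ or $\mathbf g\cdot n_\sigma\neq0$, which excludes $ox_\sigma$. ∎

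## 4 Closing a Loop

### 4.1 Closing chains

Choose bodies $A$ and $B$ of a mechanism. Either may be the ground, and they may coincide. Connect them by $m\ge6$ revolute joints and $m-1$ new bodies, in the order
$$A,\ \ell_1,\ \text{body }1,\ \ell_2,\ \dots,\ \text{body }m-1,\ \ell_m,\ B .$$
The *design* of the chain is the list of its axes in the reference configuration.

Let $\Omega_m$ be the set of complex designs in which consecutive axes are skew and the first six joint screws are independent. It is an irreducible variety, and its real points are Zariski dense. For a real design in $\Omega_m$, loop closure determines $\theta_1,\dots,\theta_6$ locally as analytic functions of $q\in Q$ and $\theta_7,\dots,\theta_m$. This defines the new mechanism. Its nullspace is denoted $\mathcal N'$.

For $1<j<m$, let $\mathcal T_j$ be the transfers of rods across $\ell_j$. Let $\mathcal T_1$ be the transfers of $\mathcal E(A)$ across $\ell_1$, and $\mathcal T_m$ the transfers of $\mathcal E(B)$ across $\ell_m$.

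### 4.2 A model problem with sliding ends

Viewed at the scale of a very small chain, $A$ and $B$ translate uniformly. The following proposition treats that limit. The terms in (4) record the effects of the rotation of $A$ and $B$ that remain after rescaling.

**Proposition 1.** *Let $A$ and $B$ translate with constant real velocities $u_A\ne u_B$ as functions of time $t$, and fix an integer $n\geq 0$. For a generic design in $\Omega_6$, the following functions of $t$, taken together, are linearly independent near $t=0$:*
$$\dot\theta_1^2,\quad\dot\theta_6^2,\quad\text{the 18 energies of }M_2,R_3,M_3,R_4,M_4;\tag{3}$$
$$\dot z,\quad t\dot z,\quad z,\quad z^2\qquad\text{for each }z\in\{\exp(\pm i\theta_1),\exp(\pm i\theta_6)\};\tag{4}$$
$$1,\ t,\ \dots,\ t^n.\tag{5}$$

*Proof.* See Appendix D. ∎

### 4.3 Main theorem

**Theorem 1 (Main result).** *Let $A$ and $B$ be bodies of any mechanism, under any uniform gravity. Suppose that $m\ge7$, or that $m=6$ and the pose of $B$ relative to $A$ is not constant. Then, for a generic design of the closing chain,*
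$$\mathcal N'=\mathcal N\oplus\mathcal T_1\oplus\cdots\oplus\mathcal T_m.\tag{6}$$
*In particular, the chain adds exactly $7m-4-\dim\mathcal E(A)-\dim\mathcal E(B)$ base parameters.*

*Proof.* See Appendix A. ∎

**Remark 1.** The conditions on $m$ are sharp. If $m=6$ and the relative pose is constant, a generic chain is rigid, so all 50 new parameters can be transferred to $A$. If $m\le5$, a generic chain immobilizes any one-degree-of-freedom mechanism in which $A$ and $B$ have nonzero relative velocity. Every old parameter then becomes unobservable.

**Remark 2.** Genericity is needed even at regular configurations. Take a loop of seven joints on the ground, with $\ell_1=\ell_4$ and the axes otherwise generic. Its screws have rank six, and its only motion is a rotation of bodies 1–3 about $\ell_1$. Without gravity it has one base parameter, whereas a generic loop has 27.

## 5 Many Loops and System-Level Examples

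Start from the ground, possibly together with one free-floating body. Build a mechanism by steps of two kinds:

- An *open step* attaches one body by an arbitrary joint, as in Lemma 1.
- A *closing step* attaches a generic chain that satisfies the hypothesis of Theorem 1.

**Theorem 2.** *For every mechanism built in this way,*
$$\mathcal N=\bigoplus_{\text{joints }j}\mathcal T_j ,$$
*with $\mathcal T_j$ given by Lemma 1 for open steps and by Section 4.1 for closing steps.*

*Suppose further that all joints are revolute and all axes are chosen generically. Then the hypothesis of a closing step holds whenever $m\ge7$, or $m=6$ and $A\ne B$. With $J$ joints, of which $J_0$ touch the ground, the number of base parameters is*
$$10N-3J-4J_0\quad(\mathbf g\ne0),\qquad\qquad 10N-3J-6J_0\quad(\mathbf g=0).\tag{7}$$

*Proof.* The starting nullspace is zero, so the first statement follows by induction from Lemma 1 and Theorem 1.

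For the rest, we show inductively that no two bodies, the ground included, have constant relative orientation. This is clear after an open revolute step. Suppose it fails after a closing step. Then any product of two directions can be exchanged unobservably between two bodies, at least one of which is new.

If one of them is body $j$ with $2\le j\le m-2$, then (6) confines its variation to the span of $R_j\cup R_{j+1}$. This span does not contain $e_je_{j+1}$. Otherwise, by symmetry, one of them is body 1, and body 2 is unchanged. The $\mathcal T_2$ component then vanishes, so the variation of body 1 lies in $\mathcal E(A)$. This space does not contain $x_+x_-$. Both cases are contradictions.

Thus distinct bodies always move relative to each other, and every body except the ground turns. Each joint away from the ground has $\dim\mathcal T_j=3$. Each ground joint has $\dim\mathcal T_j=7$ with gravity and $9$ without. This gives (7). ∎

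The table lists consequences of (7) for generic axes. The first row is the classical open-chain count.

| Mechanism | $N$ | $J$ | $J_0$ | With gravity | Without gravity |
|---|---|---|---|---|---|
| Serial $n$R arm | $n$ | $n$ | 1 | $7n-4$ | $7n-6$ |
| Grounded $n$R loop, $n\ge7$ | $n-1$ | $n$ | 2 | $7n-18$ | $7n-22$ |
| Floating $n$R loop, $n\ge7$ | $n$ | $n$ | 0 | $7n$ | $7n$ |
| Platform on $k$ 6R legs | $5k+1$ | $6k$ | $k$ | $28k+10$ | $26k+10$ |

A generic loop with at most six revolute joints is rigid. The two middle rows therefore cover every generic single revolute loop that moves.

## 6 Conclusions

Inertia transfers account for the whole parameter nullspace when loops are closed, one at a time, by generic mobile chains of at least six revolute joints. The number of loops and the geometry of the open steps are unrestricted.

We have not described the exceptional designs explicitly. The result also does not cover closing chains with special geometry, such as planar ones, or shorter chains that constrain the mechanism they join. Such loops may be present in the starting mechanism of Theorem 1, but its nullspace must then be found separately.

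## Appendix A: Proof of Theorem 1

**Step 1: One design suffices.** Every summand in (6) is unobservable. To see that the sum is direct, consider a vanishing sum. Rods on skew axes are independent, so bodies $2,\dots,m-2$ force the components in $\mathcal T_2,\dots,\mathcal T_{m-1}$ to vanish. Bodies $1$ and $m-1$ then force those in $\mathcal T_1$ and $\mathcal T_m$ to vanish. Hence the right side of (6) has the same dimension for all real designs in $\Omega_m$.

The space $\mathcal N'$ is the common kernel of the Taylor coefficients of $\delta T$ and $d\,\delta V$ at the reference configuration. By implicit differentiation, these coefficients are polynomials in the design divided by powers of the determinant of the first six screws. So $\dim\mathcal N'$ takes its minimum on a Zariski open set. It is enough to find one real design satisfying (6).

For $m\ge7$, first attach $\ell_m,\dots,\ell_7$ to $B$ as a generic open chain and apply Lemma 1. All its bodies turn, and the last one moves relative to $A$. The six-joint case then supplies the required design. From now on, $m=6$.

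We may also replace the reference configuration by a sufficiently close one. Moving between the two maps an open set of designs homeomorphically onto an open set of designs, and it preserves (6).

**Step 2: Choosing a motion.** Consider the twists of $A$ and $B$, their angular velocities, and their relative twist. Those that are not identically zero are simultaneously nonzero on an open dense subset of $TQ$. Take an analytic path $q(s)$ whose initial state lies in this subset, and use $q(0)$ as the reference.

Place the origin at a generic point. The initial velocities $u_A,u_B$ of that point, as carried by the two bodies, are distinct. Each is nonzero unless its body is at rest.

Let $\mathcal F$ be the finite-dimensional space spanned by $1$ and by the energies and potentials of the old parameters along the path.

Modulo transfers and old parameters, every variation is a combination of $M_2,R_3,M_3,R_4,M_4$ and the seven parameters in (2) for each end body. The latter are taken about $\ell_1$ for body 1 and about $\ell_6$ for body 5. Discard those that belong to the spanning sets of $\mathcal E(A)$ and $\mathcal E(B)$, and call the others *retained*. We must show that the retained coefficients of an unobservable variation vanish.

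**Step 3: Shrinking the chain.** Fix a generic real design and scale it about the origin by $\eta>0$. Measure length and time in units of $\eta$, so that $s=\eta t$. This change of units multiplies each basis energy by a nonzero constant. In the new units the design is fixed, and a displacement $y\mapsto C(s)y+p(s)$ of $A$ becomes
$$y\mapsto C(\eta t)y+p(\eta t)/\eta .$$
This is analytic in $(t,\eta)$ and equals $y+tu_A$ at $\eta=0$. The same holds for $B$. The joint angles are therefore analytic near $(t,\eta)=(0,0)$, and at $\eta=0$ they are those of Proposition 1.

Choose a basis of $\mathcal F$ with distinct vanishing orders at $s=0$. After division by powers of $\eta$, it converges to nonzero multiples of distinct monomials in $t$. The energies of $M_2,\dots,M_4$ and of the two parameters $x_+x_-$ converge to nonzero multiples of the functions (3).

It remains to treat the other retained parameters of the end bodies. We do so at $A$, since $B$ is symmetric. Write $z=z_\sigma$.

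*Suppose $A$ turns.* In the axes of $A$, the scaled angular velocity is $\eta\,\omega(\eta t)$, and $u=\dot o_1$ is analytic in $(\eta t,\eta)$. By genericity, $\omega_\sigma(0)\ne0$ and $u_A\cdot e_1\ne0$. Let $E_1,E_2,E_3$ be the energies of $ex_\sigma$, $x_\sigma x_\sigma$, $ox_\sigma$. By (2),
$$E_1/\eta\to i\sigma\omega_\sigma(0)\,\dot z,\qquad E_2/\eta^2\to-\omega_\sigma(0)^2z^2 .$$
Let $k$ be the value of $u_\sigma/\omega_\sigma$ at $t=0$. Then
$$E_3+i\sigma kE_1/\eta=i\sigma z\big(\nu(u_\sigma-k\omega_\sigma)-\eta\,\omega_\sigma u_e\big).$$
The factor $u_\sigma-k\omega_\sigma$ is analytic in $(\eta t,\eta)$ and vanishes at $t=0$. So, for some constant $\kappa$,
$$\eta^{-1}\big(E_3+i\sigma kE_1/\eta\big)\to\kappa\,t\dot z-i\sigma\omega_\sigma(0)(u_A\cdot e_1)\,z .$$
These three limits are independent combinations of the four terms in (4).

*Suppose $A$ translates without turning.* Only $ox_\sigma$ remains. Its energy tends to $(u_A\cdot n_\sigma)\dot z$, and the factor is nonzero by genericity.

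*Suppose $A$ is at rest.* If $\mathbf g=0$, nothing remains. Otherwise $ox_\sigma$ remains. It has zero energy, and its potential is a nonzero multiple of $z$.

**Step 4: Conclusion.** Take $n$ in Proposition 1 at least as large as every vanishing order in $\mathcal F$. Linear independence is witnessed by finitely many Taylor coefficients, so it persists for small $\eta>0$.

The condition $\delta T\equiv0$ thus forces all retained coefficients to vanish, except possibly those of $ox_\pm$ at a resting end under gravity. For such an end, $z_+$ and $z_-$ are likewise independent modulo $\mathcal F$. Constancy of $\delta V$ removes these two coefficients as well.

What remains is an unobservable variation of the old bodies. The new configuration space is locally diffeomorphic to $Q$, so this variation lies in $\mathcal N$. This proves (6). The count follows by subtracting the transfer dimensions from $10(m-1)$. ∎

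## Appendix B: Irreducibility of the Model Curve

In Appendices B–D, designs and configurations are complex. Put $v=u_B-u_A$. A configuration of the model consists of a time $t$ and rotations $r_j$ about the reference axes $\ell_j$ such that $r_1\cdots r_6$ is the translation by $tv$. Call it *regular* if the six current screws are independent. The regular configurations of a design $D$ form a smooth curve $C_D$, with $t$ as a local coordinate.

**Lemma 2.** *For generic $D$, the curve $C_D$ is irreducible.*

*Proof.* Marked points and orientations of the axes play no role here. Let $\Omega$ be the irreducible variety of six unoriented axes with independent screws. Let $\mathcal Z$ be the variety of pairs $(D,c)$ with $D\in\Omega$ and $c\in C_D$. It is locally isomorphic to $\Omega\times\mathbb C$.

Exchanging the reference and current configurations is an involution of $\mathcal Z$. Hence the map from $\mathcal Z$ to the current axes is open. The translation twist $v$ is not in the span of five generic joint screws, so for generic current axes all six joint rates are nonzero. Therefore the set where every $r_j\ne1$ is dense in $\mathcal Z$.

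On this set $r_j$ determines $\ell_j$, so we can parameterize by $(r_1,\dots,r_6,t)$. The linear parts $C_j$ of the $r_j$ have product $1$ and range over an open subset of the irreducible variety $SO(3,\mathbb C)^5$. Given these, the translation parts $p_j\in e_j^\perp$ and the time satisfy the linear equations
$$\sum_j C_1\cdots C_{j-1}\,p_j=tv .$$
These have rank three wherever the current axes are not all parallel. Our dense set is thus open in a vector bundle over an irreducible variety. So $\mathcal Z$ is irreducible.

The generic fiber of $\mathcal Z\to\Omega$ is then smooth and irreducible, and the reference configuration is a rational point of it. Such a variety is geometrically irreducible. Geometric irreducibility of the generic fiber passes to the fibers over a nonempty open set (Grothendieck, EGA IV, §§4.5 and 9.7). ∎

## Appendix C: A Chain with Explicit Bonds

### C.1 Closure equations at infinity

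Take orthonormal coordinates $(X,Y,Z)$ in $A$ and in body 1, each with $\ell_1$ as its $Z$-axis, agreeing at $\theta_1=0$. Put $\xi_\sigma=X+i\sigma Y$. An affine function is applied to a direction through its linear part. Choose the sense of $\theta_1$ so that passing from body 1 to $A$ multiplies $\xi_\sigma$ by $z=\exp(i\sigma\theta_1)$.

Cut the loop at $\ell_4$. Superscript $L$ denotes coordinates in body 1, computed through bodies 2 and 3. They depend on $(\theta_2,\theta_3)$. Superscript $R$ denotes coordinates in $A$, computed through $B$ and bodies 5 and 4. They depend on $(t,\theta_6,\theta_5)$.

Fix $\sigma$ and put $\varepsilon=1/z$. Closure requires
$$
\begin{gathered}
\xi^L_\sigma(y)=\varepsilon\,\xi^R_\sigma(y),\qquad \xi^R_{-\sigma}(y)=\varepsilon\,\xi^L_{-\sigma}(y)\qquad(y=o_4,\ e_4),\\
Z^L(o_4)=Z^R(o_4).
\end{gathered}\tag{8}
$$

Here a *bond* means a solution of (8) with $\varepsilon=0$ and $Z^L(e_4)=Z^R(e_4)=\chi\in\{\pm1\}$, at which the Jacobian in $(\varepsilon,\theta_2,\theta_3,\theta_5,\theta_6)$ is invertible. Near a bond, these five variables are holomorphic functions of $t$.

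The nearby points with $\varepsilon\ne0$ belong to $C_D$. Indeed, $Z(e_4)^2=1-\xi_+(e_4)\xi_-(e_4)$ on both sides, so (8) keeps $Z^L(e_4)=Z^R(e_4)$. The two copies of $(o_4,e_4)$ therefore agree, which determines $\theta_4$. Invertibility of the Jacobian gives regularity.

A *root of type $(\sigma,\chi)$* is a pair $(\theta_2,\theta_3)$ with $\xi^L_\sigma(o_4)=\xi^L_\sigma(e_4)=0$ and $Z^L(e_4)=\chi$. Every bond lies over a root. We omit the superscript $L$ when only bodies 1–3 are involved.

**Lemma 3.** *There is a design in $\Omega_6$ with $e_1\cdot e_2\notin\{0,\pm1\}$ that has two roots of each of the four types, with the following properties.*

**(P1)** *The eight roots have distinct values of $\theta_2$ modulo $2\pi$.*

**(P2)** *Over each root with $\chi=1$ there is a bond, at a time $\bar t$, where $\tau=t-\bar t$ satisfies*
$$z=\rho\,\tau^{-2}\big(1+\gamma\tau+O(\tau^2)\big),\qquad\rho\gamma\ne0 .$$
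*Near it, $\theta_2$ and $\theta_3$ vary by $O(\tau^2)$.*

**(P3)** *Over each root with $\chi=-1$ there are two bonds, at times $t_1,t_2$, where $z=\rho_k/(t-t_k)+O(1)$. The residues $\rho_1,\rho_2$ are nonzero and distinct, and the two vectors $(\dot\theta_2,\dot\theta_3)$ are independent. For such a root put*
$$\bar t=(\rho_1t_1-\rho_2t_2)/(\rho_1-\rho_2).$$

**(P4)** *At each root, $(\xi_\sigma(o_3),\xi_\sigma(e_3))$ is a scalar $\lambda$ times a vector that depends only on the type. The two roots of a type have distinct $\lambda$, so their points $(\lambda,\bar t)$ determine a line. For each $\sigma$, the lines for $\chi=1$ and $\chi=-1$ have different intercepts at $\lambda=0$.*

**(P5)** *At the four roots with $\chi=-1$, the $2\times2$ matrices*
$$\big(\xi_\sigma(y)\,\partial_{\theta_3}\xi_{-\sigma}(y')\big),\qquad y\in\{o_3,e_3\},\quad y'\in\{o_4,e_4\},$$
*are linearly independent.*

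The proof occupies the rest of this appendix.

### C.2 An orthogonal half-chain

Consider three bodies joined by two revolute joints with angles $\alpha,\beta$. Use coordinates $(y_1,y_2,y_3)$ in the middle body. The first joint is the $y_3$-axis. The second passes through $(a_2,d_2,0)$ with direction $(0,1,0)$. The first body carries the coordinates
$$X=y_1\cos\alpha+y_2\sin\alpha-a_1,\qquad Y=y_3-d_1,\qquad Z=-y_1\sin\alpha+y_2\cos\alpha .$$
The last body carries the axis
$$P=(a_2+a_3\cos\beta,\ d_2,\ a_3\sin\beta),\qquad e=(-\sin\beta,\ 0,\ \cos\beta).$$

The conditions $\xi_\sigma(e)=0$ and $Z(e)=\chi$ are equivalent to
$$\sin\beta=\chi/\sin\alpha,\qquad\cos\beta=-i\sigma\chi\cot\alpha .$$
On this curve $\partial_\beta\xi_\sigma(e)=-i\sigma\chi\sin\alpha\ne0$, so $\alpha$ and $\xi_\sigma(e)$ are local coordinates near it. Put
$$f(\alpha)=a_2\cos\alpha+K\sin\alpha-S,\qquad K=d_2+i\sigma\chi a_3,\qquad S=a_1+i\sigma d_1 .$$
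Substitution along the curve gives
$$
\begin{gathered}
\xi_\sigma(P)=f,\qquad Z(P)=f',\qquad \xi_{-\sigma}(e)=-2\chi\cot\alpha,\\
\xi_{-\sigma}(P)=f-2i\sigma\big(\chi a_3/\sin\alpha-d_1\big).
\end{gathered}\tag{9}
$$
The zeros of $f$ correspond to the intersections of the circle $c^2+s^2=1$ with the line $a_2c+Ks=S$.

### C.3 The two halves

Take $\ell_1$ parallel to $v$, and rescale time so that $B$ slides by $t$ along the $Z$-axis.

**Left half.** Bodies 1, 2, 3 form a half-chain with $o_4=P$ and generic complex dimensions. Up to signs and constants, $(\alpha,\beta)=(\theta_2,\theta_3)$. Write $f_L$ for its function $f$.

The number $a_2$, the two values of $K$, and the two values of $S$ are independent parameters. Hence each type has two simple roots, and these form a generic pair of points on the circle. In particular $\sin\alpha\cos\alpha\ne0$ at the roots. Types with different $\sigma$ share no zero, because their values of $S$ vary independently. Types with the same $\sigma$ could share a zero only at $\sin\alpha=0$. This proves (P1).

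With $o_3=(a_2,d_2,0)$ and $e_3=(0,1,0)$, at a root we have
$$\big(\xi_\sigma(o_3),\xi_\sigma(e_3)\big)=\sin\alpha\,\big(-i\sigma\chi a_3,\ 1\big),\tag{10}$$
$$\partial_\beta\big(\xi_{-\sigma}(P),\xi_{-\sigma}(e)\big)=\frac{\chi}{\sin\alpha}\big(-2a_3\cos\alpha,\ i\sigma(1+\cos^2\alpha)\big).\tag{11}$$
So we may take $\lambda=\sin\alpha$, which differs at the two roots of a type. For $\chi=-1$, the two signs $\sigma$ give independent vectors (10). For each $\sigma$, the two roots give independent vectors (11), since their cosines satisfy $(c_1-c_2)(1-c_1c_2)\ne0$. This proves (P5).

**Right half.** Body $B$ and bodies 5, 4 form a half-chain with
$$(a_1,a_2,a_3,d_1,d_2)=(3,4,3,1,1),\qquad o_4=P-he,$$
where $h$ will be large. Write $\psi$ for its first angle. By (8), the relevant function $f_R$ uses the sign $\sigma'=-\sigma$. Thus $K=1+3i\sigma'\chi$ and $S=3+i\sigma'$, and
$$16+K^2-S^2=6i\sigma'(\chi-1).$$
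Since $S\ne\pm4$, no zero has $\sin\psi=0$.

For $\chi=1$, the line is tangent to the circle at $(\cos\psi_0,\sin\psi_0)=(4,K)/S$. Hence
$$f_R(\psi_0+\varphi)=S(\cos\varphi-1),\qquad\cot\psi_0\ne0.\tag{12}$$

For $\chi=-1$, the line is not tangent and $16+K^2\ne0$, so there are two simple zeros. The line misses $(0,0)$, so they have different values of $\cot\psi$. It also misses $(0,-3)$, so the two vectors $(3+\sin\psi,\cos\psi)$ are independent. By (9), the two vectors $(\xi^R_\sigma(o_4),\xi^R_\sigma(e_4))$ are then independent for every $h$.

### C.4 Joining the halves

Each left root and each matching right zero give a solution of (8) with $\varepsilon=0$. Put $\zeta=2\chi h\varepsilon$. Use the equations for $e_4$ to substitute
$$h\,\xi^R_{-\sigma}(e_4)=h\varepsilon\,\xi^L_{-\sigma}(e_4),\qquad Z(e_4)=\chi\big(1-\varepsilon\,\xi^L_{-\sigma}(e_4)\,\xi^R_\sigma(e_4)\big)^{1/2}.$$
In the variables $\zeta$ and $t-\chi h$, system (8) is then analytic in $1/h$ at $1/h=0$. By (9), its limit consists of $\xi^L_\sigma(e_4)=\xi^R_{-\sigma}(e_4)=0$ and
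$$
\begin{gathered}
f_L(\alpha)=\zeta\cot\psi,\qquad f_R(\psi)=-\zeta\cot\alpha,\\
t-\chi h=f_L'(\alpha)-f_R'(\psi)-\zeta\cot\alpha\cot\psi .
\end{gathered}\tag{13}
$$
At a left root $\alpha_0$, define
$$\Theta=\frac{f_L''(\alpha_0)}{f_L'(\alpha_0)}-\cot\alpha_0=-\frac{K_L}{f_L'(\alpha_0)\sin\alpha_0}\ne0,$$
where $K_L$ is the constant $K$ of the left half.

**Case $\chi=1$.** By (12), system (13) defines a smooth curve with coordinate $\varphi$, on which
$$\zeta=\tfrac12S\tan\alpha_0\,\varphi^2+O(\varphi^4),\qquad \tau=S\varphi+\Theta\cot\psi_0\,\zeta+O(\varphi^3).$$
Thus $\tau$ is also a coordinate. Its $\varphi^2$ coefficient is nonzero, while $\zeta$ has no $\varphi^3$ term. So $1/\zeta$ has the form in (P2), with $\gamma\ne0$.

For finite $h$, the differential of $(\xi^R_{-\sigma}(o_4),\xi^R_{-\sigma}(e_4))$ in $(\theta_5,\theta_6)$ is still singular at the double zero. Its kernel gives a tangent vector to (8) with $d\varepsilon=0$, so $\varepsilon$ vanishes to order at least two. For large $h$, continuity shows that the point is a bond, that the order is exactly two, and that $\gamma\ne0$. The left root is simple, so $\theta_2,\theta_3$ vary by $O(\varepsilon)$. This proves (P2).

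**Case $\chi=-1$.** Now $\zeta$ is a coordinate on (13), and at $\zeta=0$,
$$\frac{dt}{d\zeta}=\cot\alpha_0\Big(\Theta\tan\alpha_0\,\cot\psi-\frac{S}{f_R'(\psi)}\Big).$$
The two right zeros have different $\cot\psi$. They therefore give nonzero, distinct derivatives unless $\Theta\tan\alpha_0$ lies in a fixed finite set. But
$$\Theta\tan\alpha_0=-\frac{K_L}{(K_L\cos\alpha_0-a_2\sin\alpha_0)\cos\alpha_0}$$
is not constant, because $(a_2,K_L,\alpha_0)$ can be prescribed freely for the left half. A generic left half avoids that finite set.

Since $\rho_k=2\chi h\,dt/d\zeta$, for large $h$ both points are bonds with nonzero, distinct residues. By (8), the vectors $(\dot\theta_2,\dot\theta_3)$ are the images of $(\xi^R_\sigma(o_4),\xi^R_\sigma(e_4))/\rho_k$ under one invertible matrix. They are independent by Section C.3. This proves (P3).

In both cases $\bar t=\chi h+O(1)$, while $\lambda$ does not depend on $h$. The two intercepts in (P4) are thus $h+O(1)$ and $-h+O(1)$. They differ for large $h$.

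**Final perturbation.** Fix such an $h$, and alter body 1 slightly so that $e_1\cdot e_2\ne0$. The simple roots and the bonds persist. So does the double zero, which belongs to the right half alone.

At a root, $\xi_\sigma$ vanishes on $\ell_4$ and has isotropic gradient. As a function on body 3, it is therefore a multiple of one of two fixed affine functions. By continuity, which one depends only on the type. Hence (10) persists with a perturbed scalar $\lambda$. All the other assertions are open conditions.

Finally, take a regular configuration near one of the bonds as the reference. This shifts $t$ and rescales $z$, and neither change affects (P1)–(P5). Lemma 3 follows. ∎

## Appendix D: Proof of Proposition 1

Call the following twenty functions the *left functions*: $\dot\theta_1^2$, the energies of $M_2,R_3,M_3$, and the eight terms of (4) that involve $\theta_1$. We show that, for a generic design, every linear relation among (3)–(5) has zero coefficients on the left functions. Reversing the chain gives the same conclusion for the other functions in (3) and (4). This proves the proposition.

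**Step 1: Passing to the special design.** The relations are the kernel of a matrix of Taylor coefficients that are regular on $\Omega_6$. By Noetherianity, finitely many rows suffice. So the designs admitting a relation with nonzero left part form a constructible set. Suppose this set is not contained in a proper algebraic subset. It then contains a nonempty Zariski open set.

Choose designs $D_k$ in this set that satisfy Lemma 2 and converge to the design $D_0$ of Lemma 3. Let $\Phi_k$ be the left part of a relation for $D_k$, normalized to have a unit coefficient vector. After passing to a subsequence, these vectors converge to a nonzero vector. It defines a combination $\Phi$ of the left functions of $D_0$.

All the functions (3)–(5) are rational on $C_{D_k}$. By irreducibility, each relation holds on the whole curve.

Around each bond of $D_0$, take a small closed disc in $t$. For large $k$, the implicit function theorem solves (8) for $D_k$ on this disc, and the solutions converge uniformly. Every function other than the left functions is holomorphic there, because it can be computed from $t,\theta_5,\theta_6$ and their derivatives. Hence $\Phi_k$ extends holomorphically over the disc. On the boundary circle $\varepsilon\ne0$, so $\Phi_k\to\Phi$ uniformly there.

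It follows that $\Phi$ has no pole at any bond of Lemma 3. We show that this forces all its coefficients to vanish, which is a contradiction.

**Step 2: The form of $\Phi$.** The coefficients of $\dot\theta_1^2,M_2,R_3,M_3$ define a quadratic form $\sum_{a,b\le3}H_{ab}\dot\theta_a\dot\theta_b$ for the open arm of bodies 1–3 with $A$ held still. Its entries depend only on $(\theta_2,\theta_3)$. The translation of $A$ adds to the energy of $yy'$ a constant and the term
$$\frac{d}{dt}\,u_A\cdot\big(w(y)y'+w(y')y\big),$$
with positions taken relative to $A$.

Fix $\sigma$. Since $t\dot z=\frac{d}{dt}(tz)-z$, near each bond of sign $\sigma$ we have, up to holomorphic terms,
$$
\Phi=-H_{11}\Big(\frac{\dot z}{z}\Big)^2-2i\sigma\frac{\dot z}{z}\big(H_{12}\dot\theta_2+H_{13}\dot\theta_3\big)+\frac{d}{dt}\big((G+\kappa t)z\big)+\mu z+bz^2 .\tag{14}
$$
Here $\kappa,\mu,b$ are constants depending on $\sigma$. The function $G$ is the coefficient of $\dot z$ from (4), plus a fixed linear combination of the values $\xi_\sigma(o_j),\xi_\sigma(e_j)$ for $j=2,3,4$.

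The values for $j=2$ are constant, and those for $j=4$ vanish at a root. By (P4), at a root of type $(\sigma,\chi)$,
$$G=G_0+\lambda G_\chi ,\tag{15}$$
where $G_0$ depends only on $\sigma$, and $G_\chi$ only on the type.

**Step 3: The constants $b,\kappa,\mu$ vanish.** At a bond from (P2), the $\tau^{-4}$ coefficient of (14) gives $b=0$. The $\tau^{-3}$ coefficient then gives $G=-\kappa\bar t$.

At the two bonds from (P3), the double-pole coefficients give
$$H_{11}+\rho_k(G+\kappa t_k)=0,\qquad k=1,2.\tag{16}$$
Subtracting these equations again gives $G=-\kappa\bar t$.

If $\kappa\ne0$, then (15) shows that both lines in (P4) have intercept $-G_0/\kappa$. So $\kappa=0$, and $G=0$ at every root. By (16), $H_{11}=0$ at the roots with $\chi=-1$.

Return to a bond from (P2). There $G=O(\tau^2)$, so $Gz$ is holomorphic. Also $\dot z/z=-2/\tau+\gamma+O(\tau)$, the rates $\dot\theta_2,\dot\theta_3$ are $O(\tau)$, and $H_{11}$ varies by $O(\tau^2)$. The principal part of (14) is therefore
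$$\frac{\mu\rho-4H_{11}}{\tau^2}+\frac{\gamma\,(\mu\rho+4H_{11})}{\tau}.$$
Since $\rho\gamma\ne0$, we get $\mu=0$, and $H_{11}=0$ at these roots too.

**Step 4: The coefficients of $M_3$ vanish.** At a bond from (P3), $Gz$ is now holomorphic. The residue of (14) gives
$$\dot H_{11}-2i\sigma\big(H_{12}\dot\theta_2+H_{13}\dot\theta_3\big)=0 .$$
The two vectors $(\dot\theta_2,\dot\theta_3)$ are independent. So, at each root with $\chi=-1$,
$$\partial_{\theta_2}H_{11}=2i\sigma H_{12},\qquad\partial_{\theta_3}H_{11}=2i\sigma H_{13}.\tag{17}$$

Only $M_3$ contributes to the second equation. For $yy'\in M_3$, with $y$ on $\ell_3$ and $y'$ on $\ell_4$, the contributions are
$$H_{11}=\tfrac12\big(\xi_\sigma(y)\xi_{-\sigma}(y')+\xi_{-\sigma}(y)\xi_\sigma(y')\big),$$
$$2H_{13}=\tfrac{i\sigma}2\big(\xi_\sigma(y)\,\partial_{\theta_3}\xi_{-\sigma}(y')-\xi_{-\sigma}(y)\,\partial_{\theta_3}\xi_\sigma(y')\big).$$
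The contribution to $\partial_{\theta_3}H_{11}-2i\sigma H_{13}$ is thus $\xi_\sigma(y)\,\partial_{\theta_3}\xi_{-\sigma}(y')$. By (P5), all four coefficients of $M_3$ vanish.

**Step 5: The remaining coefficients vanish.** Now $H$ involves only bodies 1 and 2. Apply (2) at joint 2, with body 1 as the parent. It shows that $H_{11}$ and $H_{12}$ are trigonometric polynomials in $\theta_2$ of degrees at most two and one, respectively.

By (P1), $H_{11}$ has eight distinct zeros, so $H_{11}\equiv0$. By (17), $H_{12}$ then has four distinct zeros, so $H_{12}\equiv0$.

Expand the variation of body 2 in the basis of Section 3. For a unit rate of joint 1, the quantities $\omega_e,\omega_\pm,u_e$ are all nonzero, because $e_1\cdot e_2\notin\{0,\pm1\}$ and the two axes are skew. By (2):

- The constant term of $H_{12}$ removes $x_+x_-$.
- The first harmonics of $H_{12}$ and $H_{11}$ together remove $ox_\sigma$ and $ex_\sigma$.
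- The second harmonics of $H_{11}$ remove $x_\sigma x_\sigma$.

The variation of body 2 is therefore a rod on $\ell_2$. It also lies in the span of $M_2\cup R_3$, so it is zero. Then $H_{11}\equiv0$ removes the coefficient of $\dot\theta_1^2$. Finally, $G$ now equals the coefficient of $\dot z$, and it vanishes by Step 3.

All coefficients of $\Phi$ are zero, which is the required contradiction. ∎
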